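# Being Exactly Bayesian in the Last Layer Raises the Worst-Case Confidence of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Laplace approximation on the last layer keeps the far-away confidence of a binary ReLU classifier below one. We ask whether the exact posterior that it approximates would give a better guarantee, and show that it never does. For every dataset, feature dimension and centered Gaussian prior, the optimal confidence bound of the exact posterior is at least that of its Laplace approximation. More precisely, if training lowers the regularized loss by Δ, the exact bound is Φ(R), where R² lies between 2Δ and a logarithmic multiple of Δ. The exact confidence remains exponentially close to one in Δ when only nonnegative features are allowed. Widening the prior can only raise the exact bound. On separable data it tends to one, while the Laplace bound tends to one-half. The ordering fails for three classes.

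## 1. Introduction

A classifier should be unsure about inputs that are far from everything it has seen. Point-estimated ReLU networks do the opposite: their confidence tends to one along almost every ray (Hein et al., 2019). Kristiadi et al. (2020) proved that a Gaussian distribution on the last layer prevents this in the binary case. They obtained the Gaussian from a last-layer Laplace approximation (LLLA) and found it very effective.

LLLA is usually seen as a cheap substitute for the exact last-layer posterior. One might therefore expect more faithful inference to give better protection. But the existing guarantees concern Gaussians, and the posterior is not Gaussian. Error bounds for Laplace approximations do not settle the matter, because far-away confidence is governed by a tail probability that can be much smaller than the error.

This paper determines the worst-case confidence of the exact posterior in terms of the training loss. It follows that the approximation error of LLLA has the same sign on every dataset: it lowers the worst-case confidence. Our contributions are:

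1. non-asymptotic, dimension-free upper and lower bounds on the worst-case confidence of the exact posterior, which place it above that of LLLA (Theorem 2.3);
2. a counterpart for nonnegative features, such as the outputs of a ReLU layer (Theorem 2.4);
3. a proof that the exact worst-case confidence is monotone in the prior covariance (Theorem 2.5).

Section 2 states the results and Section 3 discusses earlier work. Section 4 shows by examples what cannot be improved. All proofs are in Appendix A.

## 2. Analysis

### 2.1 Preliminaries

**Definitions.** Let $\sigma$ be the logistic function and $\Phi$ the standard normal distribution function. Let $\phi:\mathbb R^n\to\mathbb R^d$ be a fixed ReLU network, with leaky units allowed. The data are $(x_i,t_i)_{i=1}^m$ with $t_i\in\{0,1\}$, and $\phi_i:=\phi(x_i)$. The model is $p(t=1\mid x,w)=\sigma(w^\top\phi(x))$ with prior $\mathcal N(0,S)$, $S\succ0$. The regularized loss is
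$$\mathcal L(w):=-\sum_{i=1}^m\log p(t_i\mid x_i,w)+\tfrac12w^\top S^{-1}w .$$
The exact posterior is $P\propto e^{-\mathcal L}$. LLLA is $G:=\mathcal N(\mu,\Sigma)$, where $\mu$ minimizes $\mathcal L$ and $\Sigma^{-1}=\nabla^2\mathcal L(\mu)$. Put
$$b:=\sum_i(t_i-\tfrac12)\phi_i,\qquad r:=\sqrt{\mu^\top\Sigma^{-1}\mu},\qquad \Delta:=\mathcal L(0)-\mathcal L(\mu)=m\log2-\mathcal L(\mu).$$
If $b=0$, both $P$ and $G$ are symmetric about the origin and predict one-half everywhere. We assume $b\ne0$.

For a weight distribution $Q$ with a density, the *confidence* at a feature vector $v$ is $\max_\pm\mathbb E_Q\,\sigma(\pm w^\top v)$. The *ceiling* $C(Q)$ is its supremum over $v\in\mathbb R^d$.

Write $\phi_\infty(x):=\lim_{\delta\to\infty}\phi(\delta x)/\delta$. If $v=\phi_\infty(x)\neq0$, the confidence at the input $\delta x$ tends to $\max_\pm Q(\pm w^\top v>0)$. We call this the *far-away confidence* in direction $v$. Its supremum over nonzero $v\in\mathbb R^d_+$ is denoted $C_+(Q)$.

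**Problem statement.** Our starting point is the following guarantee, stated for the probit approximation $\sigma(z(x))$ of the prediction.

**Theorem 2.1** (Kristiadi et al., 2020). *Let $z(x):=\mu^\top\phi(x)/\sqrt{1+\frac\pi8\phi(x)^\top\Sigma\phi(x)}$. For every $x$,*
$$\lim_{\delta\to\infty}\sigma(|z(\delta x)|)\le\sigma\Big(\|\mu\|\big/\sqrt{\tfrac\pi8\lambda_{\min}(\Sigma)}\Big).$$

We ask for the best guarantee of this kind for $P$, and how it compares with the best one for $G$. A reflection argument identifies both ceilings.

**Proposition 2.2** (Worst direction). *We have $C(G)=\Phi(r)$ and $C(P)=P(b^\top w>0)$. These are the far-away confidences in the directions $\Sigma^{-1}\mu$ and $b$. Moreover, $\sigma(|z(x)|)\le\Phi(r)$ for every $x$.*

Thus the worst direction for the exact posterior is the difference of the two class sums of features, whatever $S$ is.

The ceiling is the actual worst-case far-away confidence of any network whose $\phi_\infty$ maps onto $\mathbb R^d$. Leaky-ReLU networks whose weight matrices have full row rank are examples. If the last activation of such a network is replaced by an ordinary ReLU, the worst case is $C_+$.

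For other networks, $C$ and $C_+$ are the best bounds available from the training features. Indeed, adding $Mv\,\mathrm{ReLU}(x^{(1)}-c)$ to $\phi$, where $x^{(1)}$ is the first input coordinate and $c$ is large, changes no training feature. As $M\to\infty$, it creates a far-away direction arbitrarily close to $v$.

### 2.2 Main Results

Write $C(P)=\Phi(R)$ and $p_i:=\sigma(\mu^\top\phi_i)$. Let $K_{ij}:=\phi_i^\top S\phi_j$ be the prior covariance of the training logits, and put $\kappa:=1+\lambda_{\max}(K)/4$.

**Theorem 2.3** (Exact posterior). *For every dataset, feature map and $S\succ0$,*
$$r^2\;<\;2\Delta\;\le\;R^2\;\le\;4\Delta\,(1+\log\kappa).$$
*In particular $C(G)<C(P)<1$. Moreover, $R^2\le\mu^\top S^{-1}\mu-2\sum_i\log\sin(\pi p_i)$.*

The upper bounds are versions of Theorem 2.1 with no Gaussian or probit approximation. They can be evaluated from the MAP estimate without sampling. The lower bound says that a good fit forces overconfidence. If $\mathcal L(\mu)\le(\log2-c)m$, then in direction $b$ the far-away confidence is at least $1-e^{-cm}$. This holds even when $d\gg m$, so spare features do not help.

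The comparison extends to the linearized all-layer Laplace approximation, if its Gauss–Newton precision $H$ has last-layer block $\Sigma^{-1}$. Its logit variance is $\max_u(2u^\top g-u^\top Hu)$, where $g$ is the parameter gradient. Restricting $u$ to the last layer gives the variance of LLLA, so its confidence is also at most $\Phi(r)$ (cf. Raha et al., 2026).

An ordinary ReLU layer cannot usually output the direction $b$, which has entries of both signs. This restriction does not remove the problem.

**Theorem 2.4** (Nonnegative features). *Let $S=\sigma_0^2I$ and $\phi_i\in\mathbb R^d_+$ for all $i$. Then*
$$1-C_+(P)\le\exp\Big(-\tfrac12\max\big\{\tfrac{\Delta}{60},\ m\log\tfrac32-\mathcal L(\mu)\big\}\Big).$$
*Moreover, if $m\ge25$ and $\mathcal L(\mu)\le m/100$, then $C_+(P)>C(G)\ge C_+(G)$.*

Since $C_+\le C$, the two theorems determine $-\log(1-C_+(P))$ up to a factor $O(1+\log\kappa)$ whenever $\Delta\ge1$. We have not optimized the constants. The last assertion needs some hypothesis (Proposition 4.1).

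### 2.3 The Prior Variance

Kristiadi et al. (2020, Proposition 2.5) lower the confidence of a Laplace approximation by increasing the prior variance while holding $\mu$ fixed. Under exact inference, increasing the prior variance moves the ceiling the other way.

**Theorem 2.5** (Wider priors). *$C(P)$ is non-decreasing in $S$ for the positive semidefinite order. For $S=\sigma_0^2I$, it tends to $\frac12$ as $\sigma_0\to0$. If some $w$ satisfies $(2t_i-1)w^\top\phi_i>0$ for all $i$, then*
$$\lim_{\sigma_0\to\infty}C(P)=1,\qquad\lim_{\sigma_0\to\infty}C(G)=\tfrac12,$$
*where $\mu$ is recomputed for each $\sigma_0$.*

The gap between the ceilings can therefore be as large as possible. This does not make LLLA the better predictor, since in this limit it is also unsure about its own training points.

## 3. Related Work

Eschenhagen et al. (2021) extended Theorem 2.1 to several classes and to Gaussian mixtures, under a probit approximation. Kristiadi et al. (2021) reached uniform far-away confidence by adding infinitely many ReLU features. These results concern approximate posteriors.

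Kuss and Rasmussen (2005) and Nickisch and Rasmussen (2008) found that Laplace's method is too cautious in Gaussian process classification, and attributed this to the skewness of the posterior. Theorem 2.3 turns a form of that observation into an inequality valid for all data. Existing error bounds for Laplace's method control quantities such as total variation (Kasprzak et al., 2022; Katsevich, 2023). They require the dimension to be small relative to $m$, and they do not order exponentially small tails.

In statistical terms, $r^2$ and $2\Delta$ are penalized Wald and likelihood-ratio statistics for $w=0$. Their comparison is elementary, and the collapse of $r$ is the effect described by Hauck and Donner (1977). What we add is the comparison with the posterior. The quantity $1-C(P)$ is the half-space depth of the origin. For general log-concave measures, depth has been compared with the Cramér transform (Brazitikos et al., 2022). Our bounds need only the mode. Their closest relative is the one-dimensional binomial inequality of Zubkov and Serov (2013).

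The proofs use the Gaussian mixture representation of Polson et al. (2013) and a transport inequality of Bobkov and Ledoux (2000). Our applications of the FKG inequality to the mixing variables follow Sellke (2024) and the random-surface literature cited there.

## 4. Examples

### 4.1 Tightness

Let $d=1$ and $S=1$, and take $m$ points with feature $2\theta/m$ and label 1. Stationarity gives $r\ge\mu\ge\theta/(1+\theta^2/m)$, and Lemma A.1 with $\beta=0$ gives $R\le\theta$. So the first two inequalities of Theorem 2.3 are asymptotically tight at every confidence level.

The logarithm is also needed. Take a single point with feature 1, and let $S=\sigma_0^2\to\infty$. Then $1-C(P)\sim2\log2/(\sqrt{2\pi}\sigma_0)$, so $R^2\sim\log\kappa$, whereas $\Delta\le\log2$.

### 4.2 One Dissenting Label

Let $d=1$, let all features equal 1, and let exactly one label be 0. As $\sigma_0\to\infty$, the law of $\sigma(w)$ tends to $\mathrm{Beta}(m-1,1)$. In the limit, $1-C(P)=2^{1-m}$ and $r^2=(1-1/m)\log^2(m-1)$.

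| $m$ | $r$ | $\sqrt{2\Delta}$ | $R$ | $1-C(G)$ | $1-C(P)$ |
|---|---|---|---|---|---|
| 3 | 0.57 | 0.58 | 0.67 | 0.29 | 0.25 |
| 10 | 2.08 | 2.71 | 2.89 | $1.9\cdot10^{-2}$ | $2.0\cdot10^{-3}$ |
| 100 | 4.57 | 11.29 | 11.42 | $2.4\cdot10^{-6}$ | $1.6\cdot10^{-30}$ |

### 4.3 Limits of the Ordering

Theorem 2.3 compares worst cases, not individual inputs. It also relies on there being two classes.

**Proposition 4.1.** *With a standard Gaussian prior:*

*(i) there is a binary dataset with features in $\mathbb R^2_+$ for which $C_+(G)>C_+(P)$;*

*(ii) there is a three-class softmax dataset with $d=1$ for which LLLA has a far-away confidence above the supremum of the exact confidence over all feature values.*

## 5. Conclusion

The worst-case confidence of an exact binary Bayesian last layer is set, up to a logarithm in the exponent, by how much training reduces the loss. It is never below that of the Laplace approximation, and widening the prior cannot lower it. Part of the protection that LLLA gives far from the data therefore comes from its approximation error. Our results keep the features fixed. We do not know whether comparable lower bounds hold for the exact posterior over all layers.

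## Appendix A. Proofs

### A.1 Notation and Cited Results

Let $\ell(a):=\log\cosh(a/2)$, so that $\ell'=\sigma-\frac12$. Then
$$\mathcal L(w)=m\log2+V(w)-b^\top w,\qquad V(w):=\tfrac12w^\top S^{-1}w+\sum_i\ell(w^\top\phi_i).$$
The function $V$ is even and convex. Let $P_c\propto e^{c^\top w-V(w)}$, with expectation $\mathbb E_c$, so that $P=P_b$. Put $\Lambda(c):=\log\mathbb E_0e^{c^\top w}$, $T:=b^\top w$ and $\|u\|_S^2:=u^\top Su$.

Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. We have
$$(q-\tfrac12)a-\ell(a)\le \mathrm{kl}(q\|\tfrac12),\quad\text{with equality if }q=\sigma(a).\tag{1}$$
Since $b=\nabla V(\mu)=S^{-1}\mu+\sum_i(p_i-\frac12)\phi_i$, it follows that
$$\Delta=b^\top\mu-V(\mu)=\tfrac12\mu^\top S^{-1}\mu+\sum_i\mathrm{kl}(p_i\|\tfrac12).\tag{2}$$

We use three published results.

**Pólya–Gamma representation** (Polson et al., 2013). There is a probability measure $\nu$ on $(0,\infty)$ with $e^{-\ell(a)}=\int e^{-\omega a^2/2}\,\nu(d\omega)$.

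**FKG inequality** (Karlin and Rinott, 1980). Suppose a probability measure on $(0,\infty)^m$ has a smooth positive density $h$ with respect to a product measure, and $\partial_i\partial_j\log h\ge0$ for $i\ne j$. Then any two bounded coordinatewise non-decreasing functions have nonnegative covariance. Unbounded nonnegative functions are handled by truncation.

**Transport inequality** (Bobkov and Ledoux, 2000; Cordero-Erausquin, 2017, Proposition 1 of the arXiv version). If $Q\propto e^{-U}$ with $U$ smooth and convex, then
$$\mathrm{KL}(Q'\|Q)\ge\inf\mathbb E\big[U(w')-U(w)-\nabla U(w)^\top(w'-w)\big],$$
where the infimum is over couplings of $w\sim Q$ and $w'\sim Q'$.

By the first result, $P_c$ is the $w$-marginal of the law proportional to
$$e^{c^\top w-w^\top Aw/2}\,dw\,\nu^{\otimes m}(d\omega),\qquad A:=S^{-1}+\sum_i\omega_i\phi_i\phi_i^\top .$$
Given $\omega$, we have $w\sim\mathcal N(A^{-1}c,A^{-1})$. Given $w$, with $a=w^\top\phi_i$, the variable $\omega_i$ has law $e^{\ell(a)-\omega a^2/2}\nu(d\omega)$ and mean $\ell'(a)/a\le\frac14$.

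Put $\rho:=\sqrt{b^\top A^{-1}b}$. Given $\omega$, the variable $T$ is $\mathcal N(\rho^2,\rho^2)$ under $P_b$ and $\mathcal N(0,\rho^2)$ under $P_0$.

### A.2 Proof of Proposition 2.2

Suppose the density $h$ of $Q$ satisfies $h(w)=e^{2c^\top w}h(-w)$ with $c\ne0$. This holds for $P$ with $c=b$, and for $G$ with $c=\Sigma^{-1}\mu$. For every $v$,
$$\mathbb E_Q\sigma(w^\top v)=\int_{c^\top w>0}\big[h(w)\sigma(w^\top v)+h(-w)\sigma(-w^\top v)\big]dw\le Q(c^\top w>0).$$
Equality is approached at $v=\delta c$ as $\delta\to\infty$. For $G$, the right side is $\Phi(r)$.

By Cauchy–Schwarz, $|z(x)|\le\sqrt{8/\pi}\,r$. The function $\Phi(s)-\sigma(\sqrt{8/\pi}\,s)$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $2\log\cosh(\sqrt{2/\pi}\,s)-s^2/2$. This expression is concave in $s^2$, zero at $0$ and initially positive. So the function first rises and then falls, and it is nonnegative for $s\ge0$. ∎

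### A.3 Proof of Theorem 2.3

**Step 1: $r^2<2\Delta$.** Let $h(s):=\mathcal L(s\mu)$. Since $h'(1)=0$, we have $\Delta=\int_0^1s\,h''(s)\,ds$. Since $b\neq0$, we have $b^\top\mu\ge\Delta>0$, so some $\mu^\top\phi_i$ is nonzero. As $\ell''(a)$ strictly decreases in $|a|$, we get $h''(s)>h''(1)=r^2$ for $0\le s<1$. The claim follows.

**Step 2: $2\Delta\le R^2$.** Let $f$ be the density of $T$ under $P$, defined by integration over hyperplanes. We bound $f(b^\top\mu)/f(0)$ from both sides.

The inequality $\cosh(x+y)\cosh(x-y)\le\cosh^2x\cosh^2y$ gives
$$V(\mu+u)+V(\mu-u)\le2V(\mu)+2V(u).$$
We now symmetrize, as in the classical shift inequality for Gaussian measures. Averaging over $\pm u$ and using the AM–GM inequality,
$$\int_{b^\perp}e^{-V(\mu+u)}du\ge\int_{b^\perp}e^{-[V(\mu+u)+V(\mu-u)]/2}du\ge e^{-V(\mu)}\int_{b^\perp}e^{-V(u)}du .$$
For $d=1$ these integrals are evaluations at $0$. Hence
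$$f(b^\top\mu)\ge e^{\Delta}f(0).\tag{3}$$

Conditioning on $\omega$ gives $\Phi(R)=\mathbb E_b\Phi(\rho)$, so $R>0$. By Tonelli's theorem, it also gives $f(s)=\mathbb E_b[\Phi'(s/\rho-\rho)/\rho]$ for every $s$. For all real $x,y$,
$$\Phi'(x)-\Phi'(y)-x\big(\Phi(y)-\Phi(x)\big)=\int_x^y(s-x)\Phi'(s)\,ds\ge0.\tag{4}$$
Take $(x,y)=(\rho,R)$, divide by $\rho$, and take expectations. The term $\Phi(R)-\Phi(\rho)$ has mean zero, so $f(0)\ge\Phi'(R)\,\mathbb E_b[1/\rho]$. Therefore, for every $s$,
$$f(s)\le\Phi'(0)\,\mathbb E_b[1/\rho]\le e^{R^2/2}f(0).$$
Together with (3), this gives $\Delta\le R^2/2$.

**Step 3: the upper bounds.** Both follow from one lemma.

**Lemma A.1.** *For all $\beta_1,\dots,\beta_m\in(-\frac12,\frac12)$,*
$$R^2\le\Big\|b-\sum_i\beta_i\phi_i\Big\|_S^2-2\sum_i\log\cos(\pi\beta_i).$$

*Proof.* Take $(x,y)=(R,\rho)$ in (4) and average. This gives
$$e^{-R^2/2}\ge\mathbb E_be^{-\rho^2/2}=\mathbb E_be^{-T}=e^{-\Lambda(b)}.$$
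Thus $e^{R^2/2}\le e^{\Lambda(b)}=\mathbb E_0e^{\rho^2/2}$. Put $b_0:=b-\sum_i\beta_i\phi_i$. Maximizing term by term,
$$\rho^2=\max_u\,(2b^\top u-u^\top Au)\le\|b_0\|_S^2+\sum_i\beta_i^2/\omega_i .$$

For $|\beta|<\frac12$, the Pólya–Gamma representation and Euler's beta integral give
$$\int\omega^{-1/2}e^{\beta^2/(2\omega)}\nu(d\omega)=\frac1{\sqrt{2\pi}}\int e^{\beta a-\ell(a)}da=\frac{\sqrt{2\pi}}{\cos\pi\beta}.$$
So $e^{\beta^2/(2\omega)}$ has mean $1/\cos\pi\beta$ under the probability measure $\tilde\nu\propto\omega^{-1/2}\nu$.

Under $P_0$, the density of $\omega$ with respect to $\tilde\nu^{\otimes m}$ is proportional to $\det(\mathrm{diag}(\omega)^{-1}+K)^{-1/2}$. This is non-decreasing in $\omega$, while $\prod_ie^{\beta_i^2/(2\omega_i)}$ is non-increasing. The FKG inequality for $\tilde\nu^{\otimes m}$ therefore gives
$$\mathbb E_0\prod_ie^{\beta_i^2/(2\omega_i)}\le\prod_i\frac1{\cos\pi\beta_i}.\qquad∎$$

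The choice $\beta_i=p_i-\frac12$ gives $b_0=S^{-1}\mu$ and proves the last claim of the theorem.

For the remaining claim, take $\beta_i=(1-1/\kappa)(p_i-\frac12)$. Then $b_0=(1-1/\kappa)S^{-1}\mu+b/\kappa$. From $\ell(a)\le a^2/8$ we get $V(w)\le\frac\kappa2w^\top S^{-1}w$, and hence $\Delta\ge\|b\|_S^2/(2\kappa)$. By convexity,
$$\|b_0\|_S^2\le\mu^\top S^{-1}\mu+\|b\|_S^2/\kappa\le\mu^\top S^{-1}\mu+2\Delta.$$
The function $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$, and $\sin(\pi/(2\kappa))\ge1/\kappa$. With Pinsker's inequality, this gives
$$-\log\cos(\pi\beta_i)\le(2p_i-1)^2\log\kappa\le2\,\mathrm{kl}(p_i\|\tfrac12)\log\kappa .$$
By (2), $R^2\le4\Delta+4\Delta\log\kappa$. ∎

### A.4 Proof of Theorem 2.4

We tilt the posterior twice, so that all mean training logits are nonnegative in one tilt and nonpositive in the other. We then show that the two tilts cannot both be close to $P$. The difficulty is that a mean logit and its averaged prediction can favor opposite labels. The next lemma controls this.

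**Lemma A.2.** *Fix $c\in\mathbb R^d$. Under $P_c$, define $a_i:=w^\top\phi_i$ and*
$$\bar a_i:=\mathbb Ea_i,\quad q_i:=\mathbb E\sigma(a_i),\quad y_i:=2q_i-1,\quad\alpha_i:=\mathbb E[a_i\mid\omega],\quad\gamma_i:=\mathrm{Cov}(\omega_i\alpha_i,\alpha_i).$$

*(a) $\sum_i\gamma_i\le0$.*

*(b) $\gamma_i\ge-\frac32y_i^2$. If $y_i^2\le\frac13$, then $\gamma_i\ge-\frac34y_i^2$.*

*(c) If $\bar a_iy_i\le0$, then $|y_i|\le\frac13$ and $\gamma_i\ge\frac{13}9y_i^2$.*

*Proof.* Let $g:=\mathbb E[w\mid\omega]=A^{-1}c$, which is bounded. The vector $c=S^{-1}g+\sum_i\omega_i\alpha_i\phi_i$ is constant. Take its inner product with $g-\mathbb Eg$ and average:
$$0=\mathbb E\big[(g-\mathbb Eg)^\top S^{-1}(g-\mathbb Eg)\big]+\sum_i\gamma_i .$$
This proves (a). For (b) and (c), the case $\phi_i=0$ is trivial. Assume $\phi_i\ne0$ and drop the index $i$.

*Comparison with a beta law.* By Prékopa's theorem, the density of $a$ is $e^{-\ell(a)}$ times a log-concave function. The logit of a $\mathrm{Beta}(q,1-q)$ variable has density proportional to $e^{(q-1/2)a-\ell(a)}$. Let $f_1$ be the density of $\sigma(a)$ and $f_2$ the beta density. Then $f_1/f_2$ is log-concave in the logit, so $\{f_1\ge f_2\}$ is an interval.

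The two laws have equal mass and equal mean. Unless they coincide, the interval therefore has two distinct endpoints in $(0,1)$. If $h$ is convex and $h_0$ is the affine function agreeing with it at these endpoints, then $(h-h_0)(f_1-f_2)\le0$. Hence $\int hf_1\le\int hf_2$. This is the cut criterion of Karlin and Novikoff (1963). With $h=-\log$,
$$-\mathbb E\log\sigma(a)\le\sum_{k\ge0}\Big(\frac1{k+q}-\frac1{k+1}\Big)\le\frac{1-q}q+\sum_{k\ge1}\frac{1-q}{k(k+1)}=\frac1q-q.\tag{5}$$
The same bound holds with $(-a,1-q)$ in place of $(a,q)$.

Since $a=\log\sigma(a)-\log\sigma(-a)$, (5) and Jensen's inequality give $\bar a\ge q-1/q-\log(1-q)$. This is positive for $q\ge\frac23$. By symmetry, $\bar a<0$ for $q\le\frac13$. This proves the first part of (c).

*A bound on $\mathbb E[1/\omega]$.* For $x>0$ we have $x\coth x\le1+\log\cosh x$. Indeed, the left side minus the right vanishes at $0$ and has derivative $(\tanh x-x)/\sinh^2x\le0$. Equivalently, $s\le4(1+\ell(s))\ell'(s)$ for $s\ge0$. Hence
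$$\mathbb E[1/\omega\mid w]=e^{\ell(a)}\int_{|a|}^\infty s\,e^{-\ell(s)}ds\le8+4\ell(a).$$
Now $\ell(a)=-\log2-\frac12\log\big(\sigma(a)\sigma(-a)\big)$. So (5) yields
$$\mathbb E[1/\omega]\le6-4\log2+\frac2{q(1-q)}\le4+\tau,\qquad\tau:=\frac8{1-y^2}.$$

*Lower bounds on $\gamma$.* We have $\mathbb E\omega\le\frac14$ and $\mathbb E[\omega\alpha]=\mathbb E[\omega a]=\mathbb E\ell'(a)=y/2$. For real $s,u$, expanding $\mathbb E[\omega(\alpha-s-u/\omega)^2]\ge0$ gives
$$\mathbb E[\omega\alpha^2]\ge sy+2u\bar a-(s/2+2u)^2-\tau u^2.$$
Set $s=2y-4u$ and subtract $\bar ay/2$:
$$\gamma\ge(2u-y/2)(\bar a-2y)-\tau u^2.$$
If $\bar ay\le0$, take $u=-2y/\tau$. Then $\gamma\ge(1+4/\tau)y^2\ge\frac{13}9y^2$, because $|y|\le\frac13$. This completes (c).

The choice $u=y/4$ gives $\gamma\ge-y^2/(2(1-y^2))$, which proves (b) for $y^2\le\frac23$. For larger $y^2$ it suffices to show $\gamma\ge-1$. Since $\ell'$ is increasing and $A\succeq\omega_i\phi_i\phi_i^\top$,
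$$0\le\mathrm{Cov}(\ell'(a_i),a_i)=\mathrm{Cov}(\omega_ia_i,a_i)=\gamma_i+\mathbb E[\omega_i\phi_i^\top A^{-1}\phi_i]\le\gamma_i+1.\qquad∎$$

**Step 1: two tilts.** The function $\Lambda$ is smooth, convex and coercive. Let $v^\pm$ minimize $\Lambda(b\pm v)$ over $v\in\mathbb R^d_+$. Put
$$P^\pm:=P_{b\pm v^\pm},\qquad\epsilon^\pm:=\Lambda(b)-\Lambda(b\pm v^\pm),\qquad\epsilon:=\epsilon^++\epsilon^-.$$
Markov's inequality gives $P(\pm w^\top v^\pm\ge0)\le e^{-\epsilon^\pm}$, and $v^\pm\neq0$ whenever $\epsilon^\pm>0$. Thus
$$1-C_+(P)\le e^{-\epsilon/2}.\tag{6}$$
Let $\bar w$ and $\bar w^\pm$ be the means of $P$ and $P^\pm$. We use the notation of Lemma A.2, with superscripts $\pm$ for $P^\pm$ and none for $P$. The optimality conditions for $v^\pm$ read $\bar w^+\ge0\ge\bar w^-$ and $(v^\pm)^\top\bar w^\pm=0$. Consequently $\mathrm{KL}(P^\pm\|P)=\epsilon^\pm$. Since the features are nonnegative, also $\bar a_i^+\ge0\ge\bar a_i^-$.

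**Step 2: transport.** For $U=\mathcal L$, the cost in the transport inequality is
$$\frac{\|w-w'\|^2}{2\sigma_0^2}+\sum_i\mathrm{kl}\big(\sigma(w^\top\phi_i)\,\|\,\sigma(w'^\top\phi_i)\big).$$
Apply the inequality to both tilts, and use the joint convexity of $\mathrm{kl}$. Comparing signs in each coordinate shows $\|\bar w-\bar w^+\|^2+\|\bar w-\bar w^-\|^2\ge\|\bar w\|^2$. Hence
$$\epsilon\ge\frac{\|\bar w\|^2}{2\sigma_0^2}+J,\qquad J:=\sum_i\big[\mathrm{kl}(q_i\|q_i^+)+\mathrm{kl}(q_i\|q_i^-)\big].\tag{7}$$
Integration by parts gives $b=\mathbb E_b\nabla V=\bar w/\sigma_0^2+\sum_i(q_i-\frac12)\phi_i$. Insert this into $\Delta=b^\top\mu-V(\mu)$ and use (1):
$$\Delta\le\frac{\|\bar w\|^2}{2\sigma_0^2}+\sum_i\mathrm{kl}(q_i\|\tfrac12).\tag{8}$$

**Step 3: $\epsilon\ge m\log\frac32-\mathcal L(\mu)$.** By Lemma A.2(c), $q_i^-\le\frac23$ and $q_i^+\ge\frac13$. If $q\ge\frac12$ and $q'\le\frac23$, then
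$$\mathrm{kl}(q\|\tfrac12)-\mathrm{kl}(q\|q')=q\log(2q')+(1-q)\log(2-2q')\le\log\tfrac43 .$$
Indeed, the expression is nonpositive for $q'\le\frac12$, and otherwise its second term is negative. The case $q\le\frac12$, $q'\ge\frac13$ is symmetric. So (7) and (8) give $\Delta\le\epsilon+m\log\frac43$, which is the claim.

**Step 4: $\epsilon\ge\Delta/60$.** Let $D_i:=|y_i^+-y_i^-|$. Set $\zeta_i:=y_i^-$ if both $y_i^\pm$ are positive, $\zeta_i:=y_i^+$ if both are negative, and $\zeta_i:=0$ otherwise. We claim
$$\gamma_i^++\gamma_i^-\ge\tfrac35\zeta_i^2-9D_i^2.\tag{9}$$
If $y_i^+y_i^-\le0$, then $(y_i^+)^2+(y_i^-)^2\le D_i^2$, and Lemma A.2(b) suffices. Otherwise assume by symmetry that both are positive. Part (c) gives $\zeta_i\le\frac13$ and $\gamma_i^-\ge\frac{13}9\zeta_i^2$. Part (b) bounds $\gamma_i^+$ in two cases:

- If $(y_i^+)^2\le\frac13$, then $-\gamma_i^+\le\frac34(\zeta_i+D_i)^2\le\frac9{11}\zeta_i^2+9D_i^2$.
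- Otherwise $D_i\ge(1-1/\sqrt3)\,y_i^+$, so $-\gamma_i^+\le\frac32(y_i^+)^2\le9D_i^2$.

Since $\frac{13}9-\frac9{11}>\frac35$, this proves (9). Summing (9) and using Lemma A.2(a) gives $\|\zeta\|^2\le15\|D\|^2$.

By Pinsker's inequality, $\|y-y^+\|^2+\|y-y^-\|^2\le2J$. Hence $\|D\|^2\le4J$. Each $\zeta_i$ lies between $y_i^-$ and $y_i^+$, so also $\|y-\zeta\|^2\le2J$. Therefore
$$\|y\|^2\le(\sqrt{60}+\sqrt2)^2J\le84J.$$
The function $\mathrm{kl}(\frac{1+s}2\|\frac12)$ is a power series in $s^2$ with nonnegative coefficients and no constant term, so it is at most $s^2\log2$. As $84\log2<60$, (7) and (8) give $\Delta\le60\epsilon$. With (6) and Step 3, this proves the displayed bound of the theorem.

**Step 5: comparison with LLLA.** Let $s_i:=(2t_i-1)\mu^\top\phi_i$. Stationarity gives $\mu^\top S^{-1}\mu=\sum_is_i\sigma(-s_i)$. Hence
$$\sum_i|s_i|\sigma'(s_i)\le\sum_i|s_i|\sigma(-s_i)\le\mu^\top S^{-1}\mu+2\sum_{s_i<0}|s_i|\le2\mathcal L(\mu).$$
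Split the sum in $r^2=\mu^\top S^{-1}\mu+\sum_is_i^2\sigma'(s_i)$ at $|s_i|=h$. For every $h\ge2$,
$$r^2\le2(1+h)\mathcal L(\mu)+mh^2e^{-h}.\tag{10}$$
If $\mathcal L(\mu)\le m/100$, then $h=8$ gives $r^2\le0.202m$. The inequality $\Phi(-r)\ge\frac14e^{-2r^2/\pi}$ (Pólya, 1949) yields $1-C(G)\ge\frac14e^{-0.129m}$. Step 3 and (6) yield $1-C_+(P)\le e^{-0.197m}$, which is smaller for $m\ge25$. ∎

### A.5 Proof of Theorem 2.5

By Proposition 2.2 and the symmetry of $P_0$,
$$1-C(P)=\frac{\mathbb E_0e^{-|T|}}{2\,\mathbb E_0\cosh T}.\tag{11}$$
Replace $S^{-1}$ by $S^{-1}+sN$ with $N\succeq0$ and $s\ge0$. Let $h$ be either of the increasing functions $\cosh x$ and $-e^{-x}$ on $[0,\infty)$. Then
$$\frac d{ds}\mathbb E_0h(|T|)=-\tfrac12\mathrm{Cov}_0\big(w^\top Nw,\,h(|T|)\big).$$
By (11), it suffices to show that this covariance is nonnegative. This is an instance of Sellke's FKG–Gaussian correlation inequality, and it has a short direct proof.

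Given $\omega$, the vector $w$ is a centered Gaussian. So $\mathbb E[w^\top Nw\mid T,\omega]$ is a nonnegative multiple of $T^2$ plus a function of $\omega$. The conditional covariance given $\omega$ is therefore nonnegative.

The conditional means are $\mathrm{tr}(NA^{-1})$ and $\mathbb E_Zh(\rho|Z|)$, where $Z$ is standard normal. Both are bounded and non-increasing in $\omega$. The density of $\omega$ with respect to $\nu^{\otimes m}$ is proportional to $(\det A)^{-1/2}$, and
$$\partial_i\partial_j\log(\det A)^{-1/2}=\tfrac12(\phi_i^\top A^{-1}\phi_j)^2\ge0.$$
By the FKG inequality, the conditional means have nonnegative covariance. The law of total covariance now proves monotonicity.

Lemma A.1 with $\beta=0$ gives $R\le\sigma_0\|b\|$, which proves the limit as $\sigma_0\to0$.

Now let the data be separable and let $\sigma_0\to\infty$. Then $\mathcal L(\mu)\to0$. Since $h$ in (10) is arbitrary, $r\to0$ and $C(G)\to\frac12$.

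Finally, let $E$ be the span of the training features. Then
$$\mathbb E_0\cosh T=\frac{\int_Ee^{T-V}dw}{\int_Ee^{-V}dw}.$$
The denominator stays bounded, because $\sum_i\ell(w^\top\phi_i)$ grows linearly on $E$. The numerator tends to infinity by monotone convergence, because $T\ge\sum_i\ell(w^\top\phi_i)$ on the open cone of separating vectors. By (11), $C(P)\to1$. ∎

### A.6 Proof of Proposition 4.1

Let $\theta\to\infty$ and $N:=\lceil\theta^3\rceil$.

For (i), take $N$ points at $(2\theta/N,0)$ with label 1 and $N$ points at $(0,2\theta/N)$ with label 0. Add two points at $(1,1)$ with opposite labels. Put $\xi:=(1,-1)$ and $u:=(1,1)$.

For (ii), the logits are $\phi w$ with $w\in\mathbb R^3$. Take $N$ points of class 1 with feature $3\theta/N$. Add two points with feature $-1$, one of class 2 and one of class 3. Put $\xi:=(2,-1,-1)$ and $u:=(0,1,-1)$.

In both cases, up to a constant,
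$$\mathcal L(w)=\tfrac12\|w-\theta\xi\|^2+F_1(w)+F_2(w).$$
Here $F_1$ is the loss of the small-feature points minus its first-order expansion at $0$. It is nonnegative, and its Hessian is uniformly $O(1/\theta)$. The loss $F_2$ of the two added points is nonnegative, Lipschitz and independent of $\theta$.

Stationarity gives $\mu=\theta\xi+O(1)$, and symmetry gives $u^\top\mu=0$. It follows that $\nabla^2F_2(\mu)\to\frac12uu^\top$, so $\Sigma\to I-\frac14uu^\top$.

For the exact posterior, the normalizing integral is bounded because $F_1,F_2\ge0$. So for fixed $w_0$, its density on the unit ball around $\theta w_0$ is at least
$$\exp\big(-\tfrac12\theta^2\|w_0-\xi\|^2-O(\theta)\big).\tag{12}$$

(i) Under $G$, the coordinate $w_1$ has mean $\theta+O(1)$ and variance $\frac34+o(1)$. Hence $1-C_+(G)\le e^{-(2/3-o(1))\theta^2}$. Apply (12) at $w_0=(1,0)$ and $w_0=(0,-1)$. Each of the quadrants $\pm\mathbb R^2_+$ then has posterior mass at least $e^{-\theta^2/2-O(\theta)}$, and this bounds $1-C_+(P)$ from below. Since $\frac12<\frac23$, the claim holds for large $\theta$.

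(ii) Under $G$, each of $w_1-w_2$ and $w_1-w_3$ has mean $3\theta+O(1)$ and variance $\frac74+o(1)$. As the feature tends to $+\infty$, the probability of class 1 therefore tends to at least $1-e^{-(18/7-o(1))\theta^2}$.

Apply (12) at $(\frac12,\frac12,-1)$ and $(\frac12,-1,\frac12)$. Each of the events $\{w_1\le w_j\}$ and $\{w_1\ge w_j\}$, for $j=2,3$, has posterior mass at least $e^{-9\theta^2/4-O(\theta)}$. For any feature value and any class, one of these events forces the softmax probability of that class to be at most $\frac12$. So the exact confidence is at most $1-e^{-9\theta^2/4-O(\theta)}$ everywhere. Since $\frac94<\frac{18}7$, the claim holds for large $\theta$. ∎
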